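# A Sharp Threshold for Record-Level Release under Bayesian Differential Privacy over Ising Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian differential privacy (BDP) protects each record of a correlated database against adversaries who know any subset of the other records. We ask what an arbitrary BDP mechanism, with any kind of correlated noise, can release about a large Markov random field.

For the symmetric zero-field Ising model on $\mathbb Z^d$ with spontaneous magnetization $m$, there is a sharp threshold at $\varepsilon_*=2\ln\frac{1+m}{1-m}$. If $\varepsilon<\varepsilon_*$, then, given the global phase (a single bit), the output of every $\varepsilon$-BDP mechanism is asymptotically independent of a typical bounded window of records. In this range we find the exact limiting noise-privacy tradeoff over all mechanisms, and a one-bit mechanism attains it. If $\varepsilon>\varepsilon_*$, randomized response with constant noise is private and reveals more than the phase.

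The lower bound comes from a rigidity theorem for priors with two phases, which uses no graph structure. We also apply it to Ising models at low enough temperature on expanders with a Galton–Watson local limit, minimum degree at least three and unbounded degrees. There, at every fixed budget, BDP asymptotically allows no better per-record accuracy than protecting the whole database as one record.

## 1 Introduction

Differential privacy (DP) limits what an output reveals about one record to an adversary who knows all the others. When records are correlated, an adversary who knows less can learn more, since the rest of the output also carries evidence about the target [11]. Bayesian differential privacy [18], an instance of the Pufferfish framework [12], fixes a prior and demands the same bound for every set of known records. The main question about this definition is what it still permits us to publish.

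Chakrabarti, Gao, Saraf, Schoenebeck and Yu [5] studied this question for binary Markov chains and independent bit flips. They asked what happens on Markov random fields, which model social networks better. They also asked whether one gains by correlating the noise, or by avoiding the outputs with the worst privacy loss. Settling such questions requires a lower bound that holds for every mechanism.

We prove such a bound for the ferromagnetic Ising model. Unlike a chain, a strongly correlated field has two *phases*: either most records are $+1$ or most are $-1$. One might hope to hide the phase and publish noisy local detail. We show that, below an explicit budget, the phase can be published and the local detail cannot.

### 1.1 Our Contribution

All results concern a fixed budget $\varepsilon$ and a number of records $n\to\infty$.

**A threshold and an exact tradeoff (Theorem 1).** Consider the symmetric zero-field Ising model on $\mathbb Z^d$, and let $\varepsilon_*=4\operatorname{atanh} m$. For $\varepsilon<\varepsilon_*$, no mechanism reveals anything about a typical bounded window beyond what the phase implies. The least possible expected fraction of wrong bits in a sanitized database tends to
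$$\frac12-\frac{m^2T}{m^2+T^2},\qquad T=\tanh(\varepsilon/4).$$
For $\varepsilon>\varepsilon_*$, private randomized response allows a strictly more accurate reconstruction than exact knowledge of the phase.

**Rigidity (Theorem 2).** The lower bound rests on a general statement about priors with two phases. For example, suppose that records are independent given a hidden fair coin, with prevalence $1\%$ on heads and $20\%$ on tails. Then no $3$-BDP output lets an analyst select a constant fraction of the population whose prevalence differs appreciably from the overall one. The proof only uses adversaries who know a number of records that grows arbitrarily slowly.

**Networks with hubs (Theorem 3).** On the unbounded-degree expanders of Section 3.3, with $\tanh\beta>1/2$, the threshold is infinite. At every budget, randomized response on the majority bit is asymptotically optimal.

**Correlated noise (Proposition 1).** On the lattice and below $\varepsilon_*$, applying the same channel independently to each record conveys vanishing information. So correlating the noise does improve accuracy, but it cannot lower the threshold.

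### 1.2 Related Work

Impossibility theorems for inferential privacy [7, 11] quantify over rich classes of priors or side information. Our prior is fixed and natural, and the side information is a few records.

Much of the work on BDP and Pufferfish privacy calibrates a particular mechanism or converts a DP guarantee [1, 5, 13, 16, 18, 21]. The dependence of leakage on the known set is studied in [14, 18]. Optimal disclosure over all mechanisms has been studied when a single secret is protected [17, 20].

The closest work is by Ghosh and Kleinberg [9]. They observed that a DP mechanism acts on an Ising prior like an external field. They deduced that the leakage of the *worst* DP mechanism, to an adversary who knows no records, undergoes a phase transition. That leaves open whether a better designed mechanism avoids the leakage. Our converse concerns the *best* mechanism, and it is false for that adversary (Section 4.2). We know of no earlier converse of this kind.

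Our upper bounds use the external-field view of [9], a correlation inequality of Ding, Song and Sun [6], and a two-state case of Birkhoff's contraction estimate [4]. Our two-phase condition is a cut-norm condition in the spirit of [2], and the limit we take is a de Finetti-type limit. For networks we rely on Basak and Dembo [3].

**Roadmap.** Section 2 gives definitions. Section 3 states the results and outlines their proofs. Section 4 compares mechanisms and adversaries. Complete proofs are in Appendix A.

## 2 Preliminaries

A database is $X\in\{\pm1\}^V$ with $|V|=n$, drawn from a prior $\mu$ of full support. We write $M=\frac1n\sum_iX_i$ and $\operatorname{logit}p=\ln\frac p{1-p}$. For $0<c<1$, let
$$G_c(y)=\ln\frac{(1+c)e^y+1-c}{(1-c)e^y+1+c}=2\operatorname{atanh}\big(c\tanh(y/2)\big).$$
This function is odd. Its derivative lies in $(0,1)$ and decreases in $|y|$. Hence, for $u\ge0$,
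$$\max_y\,[G_c(y+u)-G_c(y)]=2G_c(u/2),\quad\text{attained at }y=-u/2.\tag{1}$$

### 2.1 Ising Fields

Fix $\beta>0$. The Ising measure on a finite set $\Delta\subset\mathbb Z^d$, with boundary condition $\xi$ and field $g$, has weights
$$\exp\Big(\beta\sum_{i\sim j}x_ix_j+\sum_{j\in\Delta}g_jx_j\Big).$$
The first sum is over edges meeting $\Delta$, and $x=\xi$ outside $\Delta$. Let $\Delta_R=[-R,R]^d\cap\mathbb Z^d$. Let $m_R(h)$ be the mean of $X_0$ on $\Delta_R$ when $\xi\equiv+1$ and $g\equiv h$.

We use four facts. The first three are standard [8, Chapters 3 and 6].

- **(F1)** The mean of a spin is nondecreasing in $\xi$ and $g$, also after other spins are fixed.
- **(F2)** With $\xi\equiv+1$ and $g\equiv0$, the measures converge as $R\to\infty$ to a Gibbs measure $\mu_+$. It is translation invariant, mixing and positively associated. The *spontaneous magnetization* $m=\lim_Rm_R(0)\in[0,1)$ is its mean. For $d\ge2$ it is positive when $\beta$ exceeds a finite critical value $\beta_c$.
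- **(F3)** For $h>0$ we have $\lim_Rm_R(-h)<0$, since the Gibbs measure at nonzero field is unique.
- **(F4)** [6, Theorem 1.1] On a finite graph with nonnegative couplings, let $\langle\cdot\rangle_g$ denote expectation with field $g$. If $g$ takes values in $[-\infty,\infty]$ and $h$ in $[0,\infty)$, then $\langle X_i\rangle_{g+h}-\langle X_i\rangle_{g-h}\le2\langle X_i\rangle_h$ for every vertex $i$.

Let $\mu_-$ be the image of $\mu_+$ under flipping all spins. The **lattice prior** draws a uniform sign $S$, draws $X\sim\mu_S$, and keeps the records in a cube $V$ centered at the origin. For $d=1$ this is the symmetric stationary chain of [5].

### 2.2 Bayesian Differential Privacy

A mechanism maps $X$ to a random output $Z$ in a countable set. Let $\nu_z$ be the posterior given $Z=z$. By Bayes' rule, the definition in [18] can be written as follows.

**Definition 1.** A mechanism is *$\varepsilon$-BDP* if, for all possible outputs $z$, all $i$, all $K\subseteq V\setminus\{i\}$ and all $x_K$,
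$$\big|\operatorname{logit}\nu_z(X_i=1\mid x_K)-\operatorname{logit}\mu(X_i=1\mid x_K)\big|\le\varepsilon.\tag{2}$$
A sequence of mechanisms is *weakly $\varepsilon$-BDP* if (2) holds whenever $|K|\le k_n$, for some $k_n\to\infty$.

The *advantage* of a mechanism is $\frac1n\sum_i\mathbb E\,|\mathbb E[X_i\mid Z]|$. If the advantage is $a$, the best database computable from $Z$ has an expected fraction $(1-a)/2$ of wrong bits. This fraction is the expected noise of [5]. Let $\mathrm{Adv}_n(\varepsilon)$ be the supremum of the advantage over all $\varepsilon$-BDP mechanisms.

### 2.3 Priors with Two Phases

Consider a sequence of priors, each defined jointly with a uniform sign $S$. Mechanisms see only $X$, and we regard $\mu$ and $\nu_z$ as laws of $(X,S)$.

A *block* is an $r$-tuple of distinct records, where $r$ is fixed. A *pool* $W=W_n$ is an indexed family of blocks. Its *empirical distribution* is the distribution of the pattern $X_B$ over $B\in W$. Given laws $P_+,P_-$ on $\{\pm1\}^r$ and a law $\nu$ of $(X,S)$, put
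$$\delta_\nu(W)=\max_{x}\ \max_{U\subseteq W}\ \mathbb E_\nu\Big|\frac1{|W|}\sum_{B\in U}\big(\mathbf 1\{X_B=x\}-P_S(x)\big)\Big|.$$

**Definition 2.** A pool is *two-phase with laws $P_\pm$* if:

1. $P_+$ and $P_-$ have full support, and each coordinate has different means under them;
2. the largest fraction of blocks containing any one record tends to $0$;
3. $\delta_\mu(W)\to0$.

If $r=1$, its *gap* is $|\operatorname{logit}P_+(1)-\operatorname{logit}P_-(1)|$.

A subfamily containing a constant fraction of a two-phase pool is two-phase. So is the pool obtained by keeping a fixed nonempty set of coordinates of each block. Splitting $W$ according to the sign of each term shows that, for any random variable $0\le Y\le1$,
$$\frac1{|W|}\sum_{B\in W}\Big|\mathbb E_\nu\big[Y\big(\mathbf 1\{X_B=x\}-P_S(x)\big)\big]\Big|\le2\delta_\nu(W).\tag{3}$$

For the lattice prior with $m>0$, the translates of a fixed finite set that lie in $V$ form a two-phase pool. Indeed, given $S$, the variance of the normalized sum over any $U$ is at most the average absolute covariance over pairs of translates. This tends to $0$ by mixing. The pool of single records has gap $4\operatorname{atanh}m$.

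## 3 Optimal Mechanisms and the Privacy Threshold

**Theorem 1.** *Take the lattice prior with $d\ge2$ and $\beta>0$, and let $\varepsilon_*=4\operatorname{atanh}m$.*

*(a) Let $0<\varepsilon<\varepsilon_*$. For every weakly $\varepsilon$-BDP sequence of mechanisms and every finite $B\subset\mathbb Z^d$,*
$$\frac1n\sum_{i:\,i+B\subseteq V}\mathbb E\,d_{\rm TV}\big(\operatorname{Law}(X_{i+B}\mid Z,S),\operatorname{Law}(X_{i+B}\mid S)\big)\to0.$$

*(b) Let $0<\varepsilon<\varepsilon_*$ and $T=\tanh(\varepsilon/4)$. Then*
$$\lim_n\mathrm{Adv}_n(\varepsilon)=\frac{2m^2T}{m^2+T^2}<m.$$
*The upper bound also holds for weakly $\varepsilon$-BDP sequences.*

*(c) Let $\varepsilon>\varepsilon_*$. There is $\rho<1/2$, independent of $n$, such that flipping each record independently with probability $\rho$ is $\varepsilon$-BDP for every $n$. Its advantage has lower limit strictly greater than $m$, and the conclusion of (a) fails for it.*

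The following mechanism attains (b). Let $u_*=4\operatorname{atanh}(T/m)$, so that $2G_m(u_*/2)=\varepsilon$.

> **Algorithm 1: Phase Mechanism**
> **Input:** a database $x$ and a parameter $0<u<u_*$.
> 1. Let $\psi(x)$ be $M(x)/m$, clipped to $[-1,1]$.
> 2. Draw $Z\in\{\pm1\}$ with mean $\tanh(u/2)\,\psi(x)$.
> 3. Publish the database whose entries all equal $Z$.

Since $u_*>\varepsilon$, the phase may be released with a larger budget than any record. That budget diverges as $\varepsilon\uparrow\varepsilon_*$.

Part (a) is a special case of our main technical result. It says that conditioning on a private output leaves the two phases intact.

**Theorem 2 (Rigidity).** *Suppose the prior has a two-phase pool $W'$ of single records whose gap exceeds $\varepsilon$. Let $W$ be any two-phase pool, with laws $P_\pm$. Then every weakly $\varepsilon$-BDP sequence of mechanisms satisfies $\mathbb E\,\delta_{\nu_Z}(W)\to0$. Consequently,*
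$$\frac1{|W|}\sum_{B\in W}\mathbb E\,d_{\rm TV}\big(\operatorname{Law}(X_B\mid Z,S),P_S\big)\to0.$$

The maximum over $U$ in $\delta_{\nu_Z}$ is taken after seeing $Z$. So the theorem covers every subpopulation of constant density that an analyst might select from the output.

### 3.1 Proof Sketch for Theorem 2

Suppose an output singles out a set where $+1$ is unusually likely. Consider an adversary who knows some $+1$'s inside this set and some $-1$'s outside it. The two counts can be chosen so that the prior points to one phase while, for a simple mechanism, the posterior points to the other. A further record then moves by nearly the whole gap.

The difficulty is that a general posterior is an arbitrary mixture. It may contain components of tiny weight whose only role is to cancel this attack. We therefore consider all such attacks at once.

**Lemma 1.** *Fix a weakly $\varepsilon$-BDP sequence, and outputs $z_n$ with posteriors $\nu_n$. Let $W_1,\dots,W_J$, with $J\ge0$, be two-phase pools with laws $P^j_\pm$ and empirical distributions $p_j$. Let $W'$ be a two-phase pool of single records with laws $Q_\pm$ and empirical distribution $p'$. Suppose that, under $\nu_n$, $p'-Q_S\to0$ in probability and $(S,p_1,\dots,p_J)$ converges in law to $\Pi$.*

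*For a vector $v=(v_{j,x})$ of nonnegative integers, define*
$$N_s(v)=\mathbb E_\Pi\Big[\mathbf 1\{S=s\}\prod_{j,x}p_j(x)^{v_{j,x}}\Big],\qquad D(v)=\sum_{j,x}v_{j,x}\ln\frac{P^j_+(x)}{P^j_-(x)}.$$
*Let $F(y)=\operatorname{logit}\frac{e^yQ_+(1)+Q_-(1)}{e^y+1}$, extended continuously to $[-\infty,\infty]$. Then:*

*(a) there is $\kappa>0$ such that $\Pi$-almost surely $p_j(x)\ge\kappa$ for all $j,x$;*

*(b) for every $v$,*
$$\Big|F\Big(\ln\frac{N_+(v)}{N_-(v)}\Big)-F(D(v))\Big|\le\varepsilon.$$

The proof is in Appendix A.1. The function $F$ is monotone, and its range has length equal to the gap of $W'$. If $Q_s(x)=(1+scx)/2$, then $F=G_c$.

Here $D(v)$ and $\ln(N_+/N_-)$ are the log-odds of the phase before and after seeing the output. When the gap exceeds $\varepsilon$, they cannot be large with opposite signs. The growth rates of $N_+(kv)$ and $N_-(kv)$ in $k$ are therefore convex functions of $v$ that agree on the hyperplane $D(v)=0$. Comparing their gradients shows that only the prior's own component can dominate on this hyperplane. But any other component would beat it in some direction. Appendix A.2 gives the details.

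### 3.2 Proof of Theorem 1

Part (a) follows from Theorem 2. For the rest we use the inequality
$$\frac1n\sum_i\mathbb E\,|\mathbb E[X_i\mid Z]|\le m\,\mathbb E\,|\mathbb E[S\mid Z]|+\frac1n\sum_i\mathbb E\,\big|\mathbb E[X_i\mid Z,S]-mS\big|\tag{4}$$
and three lemmas about the lattice prior, proved in Appendices A.3 and A.4.

**Lemma 2.** *If $0<\varepsilon<\varepsilon_*$, every weakly $\varepsilon$-BDP sequence satisfies $\Pr\big[\,|\operatorname{logit}\nu_Z(S=1)|>u_*+\eta\,\big]\to0$ for every $\eta>0$.*

**Lemma 3.** *If $0<\varepsilon<\varepsilon_*$ and $0<u<u_*$, Algorithm 1 is $\varepsilon$-BDP for all large $n$.*

**Lemma 4.** *Let $h>0$. Flipping each record independently with probability $1/(1+e^{2h})$ is $4\operatorname{atanh}(m_R(h))$-BDP for every $R$ and $n$. Its advantage has lower limit greater than $m$.*

For (b), the last term of (4) vanishes by (a). By Lemma 2, the advantage is at most
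$$m\tanh(u_*/2)+o(1)=\frac{2m^2T}{m^2+T^2}+o(1).$$
Conversely, $M-mS\to0$ in probability, so Algorithm 1 has advantage at least $\mathbb E[ZM]\to m\tanh(u/2)$. Apply Lemma 3 and let $u\uparrow u_*$.

For (c), choose $R$ large and then $h>0$ small, so that $4\operatorname{atanh}m_R(h)\le\varepsilon$, and apply Lemma 4. By (4), an advantage bounded away from $m$ from above is incompatible with the conclusion of (a). ∎

### 3.3 Networks with Hubs

A record with many neighbors is almost determined by the phase, so hubs have a large gap. Theorem 2 lets them constrain what is released about everyone else.

Let $\mathcal G_n$ be graphs on $n$ vertices with the following properties.

- **(N1)** Their degrees are uniformly integrable, and they converge locally to a unimodular Galton–Watson tree. Its degree distribution has finite mean and unbounded support contained in $\{3,4,\dots\}$.
- **(N2)** For each $\eta>0$ there is $\lambda_\eta>0$ such that every vertex set $U$ with $\eta n\le|U|\le n/2$ has at least $\lambda_\eta|U|$ outgoing edges.

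The motivating case is a random graph with such a degree distribution, for example a power law. See [3, Remark 1.14] for local convergence and [10] for expansion.

**Theorem 3.** *Assume (N1) and (N2). Let the prior be the zero-field Ising measure on $\mathcal G_n$ with $\tanh\beta>1/2$. Let $S$ be the sign of $M$, with ties broken by a fair coin. Then $\bar m=\lim_n\mathbb E|M|$ exists and is positive. There are numbers $m_i$, depending only on the prior, such that the following hold for every $0<\varepsilon<\infty$.*

*(a) Every weakly $\varepsilon$-BDP sequence satisfies $\frac1n\sum_i\mathbb E\,|\mathbb E[X_i\mid Z,S]-m_iS|\to0$.*

*(b) $\mathrm{Adv}_n(\varepsilon)\to\bar m\tanh(\varepsilon/2)$.*

The limit in (b) is attained by publishing the majority bit, flipped with probability $1/(1+e^\varepsilon)$. That mechanism has likelihood ratio at most $e^\varepsilon$ between *any* two databases. The proof is in Appendix A.5.

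### 3.4 What Correlated Noise Gains

Chakrabarti et al. [5] report that a family of correlated noises gives no improvement on chains. On fields, the positive advantage in Theorem 1(b) cannot be obtained from identical independent channels.

**Proposition 1.** *Take the lattice prior and $0<\varepsilon<\varepsilon_*$. Suppose that an $\varepsilon$-BDP mechanism applies the same channel, which may depend on $n$, independently to every record. Then $I(X;Z)=O(1/n)$, and its advantage tends to $0$.*

The proof is in Appendix A.6.

## 4 Comparative Evaluation

### 4.1 The Square Lattice

For $d=2$ we have $\beta_c\approx0.4407$, and $m=(1-\sinh^{-4}2\beta)^{1/8}$ for $\beta>\beta_c$ [19]. The table evaluates our formulas for the limiting fraction of wrong bits.

| Prior and mechanisms | $\varepsilon_*$ | Error at $\varepsilon=1$ | Error at $\varepsilon=3$ |
|---|---|---|---|
| Independent fair bits, all mechanisms | 0 | 0.269 | 0.047 |
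| $\beta=0.45$, all mechanisms | 3.89 | 0.279 | 0.130 |
| $\beta=0.50$, all mechanisms | 6.14 | 0.272 | 0.073 |
| Either $\beta$, identical independent channels | | 0.5 | 0.5 |

A coupling about $2\%$ above the critical value already puts the threshold near $4$. The first three rows are close at $\varepsilon=1$, yet the second and third are achieved by constant databases. A good average error under BDP therefore need not reflect any local information.

### 4.2 Partially Informed Adversaries Cause the Collapse

Neither extreme adversary implies Theorem 1(a). Protection against the adversary who knows all other records is DP, which permits randomized response at every budget.

At the other extreme, let $Z$ be $X$ multiplied by an independent uniform sign. By symmetry, the adversary who knows no records learns nothing about any $X_i$, so the privacy loss is $0$. Yet when $m>0$, the pair $(Z,S)$ determines the whole database with probability tending to $1$.

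## 5 Conclusion

For the symmetric zero-field Ising model on $\mathbb Z^d$, BDP permits the release of record-level information above $4\operatorname{atanh}m$ and forbids it below, whatever the mechanism. In particular, suppressing worst-case outputs cannot lower this threshold. On the networks of Theorem 3, no fixed budget permits such a release.

Several questions remain. We do not determine the optimal error on the lattice for $\varepsilon\ge\varepsilon_*$. Our converse is asymptotic and gives no rate. It controls typical bounded windows, but not the total mutual information or a vanishing fraction of exceptional records. Finally, it needs a prior that is uncertain about the phase. A pure phase or a nonzero external field would require a different argument.

## Appendix A: Detailed Proofs

We repeatedly use the following consequence of Markov's inequality. Suppose $e_n\ge0$ and $\mathbb E\,e_n(Z)\to0$. Then from any sets of outputs with probability bounded below, we can select outputs $z_n$ with $e_n(z_n)\to0$.

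### A.1 Proof of Lemma 1

We begin with the prior. Fix $k$, and draw blocks $B_1,\dots,B_k$ independently and uniformly from two-phase pools with laws $P^{(1)}_\pm,\dots,P^{(k)}_\pm$. By condition 2 of Definition 2, they are pairwise disjoint with probability tending to $1$. Moreover, for fixed patterns $x_l$,
$$\mu(X_{B_l}=x_l\text{ for all }l)\to\frac12\sum_{s=\pm}\prod_lP^{(l)}_s(x_l)\tag{5}$$
in probability over the draws. To see this, replace the indicators $\mathbf 1\{X_{B_l}=x_l\}$ by $P_S^{(l)}(x_l)$ one at a time. At step $l$, the product $Y$ of the other factors does not depend on $B_l$. So (3) bounds the mean absolute error of that step by a quantity tending to $0$.

Now, for each $(j,x)$, draw $v_{j,x}$ blocks independently from $W_j$. Let $\tau$ be the event that each of them shows its assigned pattern $x$. When the blocks are disjoint, $\tau$ specifies a bounded number of records, so (2) applies for large $n$. Draws that are not disjoint, or for which (5) is inaccurate, have vanishing probability. They contribute $o(1)$ to the averages below.

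*(a)* Inequality (2) implies $\nu_n(X_i=y\mid x_K)\ge e^{-\varepsilon}\mu(X_i=y\mid x_K)$. Draw one more block $B$ from $W_j$, of length $r$, and apply this to its records in turn. Together with (5), this gives, with probability tending to $1$,
$$\nu_n(\tau,X_B=x)\ge e^{-r\varepsilon}\mu(X_B=x\mid\tau)\,\nu_n(\tau)\ge(\kappa-o(1))\,\nu_n(\tau),$$
where $\kappa=e^{-r\varepsilon}\min_sP^j_s(x)$.

Sum this over all assignments of patterns other than $x$ to $k$ random blocks of $W_j$. Average over the draws and let $n\to\infty$. We obtain
$$\mathbb E_\Pi[(1-p_j(x))^kp_j(x)]\ge\kappa\,\mathbb E_\Pi[(1-p_j(x))^k].$$
By induction, $\mathbb E_\Pi[(1-p_j(x))^k]\le(1-\kappa)^k$ for all $k$. Hence $p_j(x)\ge\kappa$ almost surely. Take the least $\kappa$ over $j$ and $x$.

*(b)* Draw also a uniform $i\in W'$. By (5), $\operatorname{logit}\mu(X_i=1\mid\tau)\to F(D(v))$ in probability. So, with probability tending to $1$,
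$$e^{F(D(v))-\varepsilon-o(1)}\,\nu_n(\tau,X_i=-1)\le\nu_n(\tau,X_i=1)\le e^{F(D(v))+\varepsilon+o(1)}\,\nu_n(\tau,X_i=-1).$$
Since the draws are independent, the average of $\nu_n(\tau,X_i=y)$ over them is exactly
$$\mathbb E_{\nu_n}\Big[p'(y)\prod_{j,x}p_j(x)^{v_{j,x}}\Big].$$
This tends to $\sum_sQ_s(y)N_s(v)$, which is positive by (a). The ratio of these limits for $y=1$ and $y=-1$ is $\exp F(\ln(N_+(v)/N_-(v)))$. Averaging the two inequalities proves (b). ∎

### A.2 Proof of Theorem 2

The second conclusion follows from the first by (3), applied to $\nu_z$ with $Y=\mathbf 1\{S=s\}$ and summed over $s$ and $x$. We prove the first by induction on the block length $r$.

**Step 1: a limiting posterior.** Suppose the claim fails. Along a subsequence, $\delta_{\nu_Z}(W)\ge\eta$ with probability at least $\eta$, for some $\eta>0$. Select outputs $z_n$, with posteriors $\nu_n$, such that:

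- $\delta_{\nu_n}(W)\ge\eta$;
- the empirical distributions of $W$ and $W'$ differ from $P_S$ and $Q_S$ by $o(1)$ in $\nu_n$-mean;
- $\delta_{\nu_n}\to0$ for every pool obtained from $W$ by keeping a nonempty proper set of coordinates.

The second property can be arranged because it holds under $\mu$. The third uses the induction hypothesis, and is vacuous for $r=1$.

Let $W_1$ attain the maximum in $\delta_{\nu_n}(W)$, and let $W_2=W\setminus W_1$. Write $w_j=|W_j|/|W|$. Then $w_1\ge\eta$. The deviations of $W_1$ and $W_2$ sum to that of $W$, so $w_2\ge\eta-o(1)$. Thus both pools are two-phase for the prior.

Pass to a subsequence on which $w_1,w_2$ converge, keeping the same names for their limits, and on which $(S,p_1,p_2)$ converges in law under $\nu_n$ to some $\Pi$. Under $\Pi$ we have $w_1p_1+w_2p_2=P_S$. Also, each $p_j$ has the same marginals as $P_S$ on every proper set of coordinates.

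A function on $\{\pm1\}^r$ with total $0$ and vanishing proper marginals is a multiple of $\chi(x)=\prod_lx_l$. Hence there is a real random variable $\gamma$ with
$$p_1=P_S+\frac{\gamma\chi}{w_1},\qquad p_2=P_S-\frac{\gamma\chi}{w_2}.\tag{6}$$
Since $\delta_{\nu_n}(W)\ge\eta$, we have $\Pi(\gamma\ne0)>0$. We will contradict this.

**Step 2: the growth rates agree on a hyperplane.** Let $\lambda(x)=\ln(P_+(x)/P_-(x))$. It takes both signs, and $D(v)=\sum_{j,x}v_{j,x}\lambda(x)$.

The gap exceeds $\varepsilon$, so there is $C$ with $|F(C)-F(-C)|>\varepsilon$. Lemma 1(b) and the monotonicity of $F$ give
$$D(v)\ge C\ \Rightarrow\ N_+(v)>e^{-C}N_-(v),\qquad D(v)\le-C\ \Rightarrow\ N_-(v)>e^{-C}N_+(v).\tag{7}$$
In particular, both values of $S$ have positive probability under $\Pi$.

Let $\Gamma_s$ be the support of $\gamma$ given $S=s$; it is compact. Let $\ell_s(\gamma)$ be the vector $(\ln p_j(x))_{j,x}$ given by (6) with $S=s$. By Lemma 1(a), it is bounded and continuous on $\Gamma_s$. For real vectors $v$, define
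$$\Phi_s(v)=\max_{\gamma\in\Gamma_s}\langle v,\ell_s(\gamma)\rangle.$$
These functions are convex, continuous and positively homogeneous.

For integer $v\ge0$, convergence of $L^k$ norms to the essential supremum gives $\frac1k\ln N_s(kv)\to\Phi_s(v)$. By (7), $\Phi_+(v)\ge\Phi_-(v)$ if $D(v)>0$, and $\Phi_+(v)\le\Phi_-(v)$ if $D(v)<0$. These inequalities extend to rational $v\ge0$ by homogeneity. By continuity,
$$\Phi_+=\Phi_-\quad\text{on}\quad H=\{v:\ D(v)=0,\ \text{all }v_{j,x}>0\}.$$
The set $H$ is a nonempty, relatively open subset of the hyperplane $D=0$.

**Step 3: the maximizer on $H$ is the prior.** The restriction of $\Phi_+$ to $H$ is convex, so it is differentiable on a dense subset of $H$ [15, Theorem 25.5]. Fix $v$ in that subset. Let $\gamma$ and $\gamma'$ attain $\Phi_+(v)$ and $\Phi_-(v)$. Let $(p_1,p_2)$ and $(p_1',p_2')$ be the corresponding pairs in (6).

The linear functions $\langle\cdot,\ell_+(\gamma)\rangle$ and $\langle\cdot,\ell_-(\gamma')\rangle$ both lie below $\Phi_+$ on $H$ and touch it at $v$. By differentiability, they coincide on the hyperplane $D=0$. So their difference is $tD$ for some real $t$. That is,
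$$p_j(x)=e^{t\lambda(x)}p'_j(x)\qquad\text{for all }j,x.$$
Averaging with weights $w_j$ gives $P_+=e^{t\lambda}P_-$, and hence $t=1$. Substituting (6) with $j=1$ now gives $\gamma=e^{\lambda(x)}\gamma'$ for every $x$. Since $\lambda$ is not constant, $\gamma=\gamma'=0$.

Thus $\Phi_s(v)=\langle v,\ell_s(0)\rangle$ for both $s$, on a dense subset of $H$. By continuity, this holds for every $v\ge0$ with $D(v)=0$.

**Step 4: no other component exists.** Suppose $0\ne\gamma\in\Gamma_s$. By (6), for each pattern $x$ there is an index $j(x)$ with $p_{j(x)}(x)>P_s(x)$. Choose patterns with $\lambda(x^+)>0>\lambda(x^-)$.

Let $v$ have entry $-\lambda(x^-)$ at $(j(x^+),x^+)$, entry $\lambda(x^+)$ at $(j(x^-),x^-)$, and zeros elsewhere. Then $v\ge0$ and $D(v)=0$, but
$$\langle v,\ell_s(\gamma)\rangle>\langle v,\ell_s(0)\rangle=\Phi_s(v).$$
This contradicts the definition of $\Phi_s$. So $\gamma=0$ almost surely, contrary to Step 1. ∎

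### A.3 Proof of Lemma 2

We first show that the adversary can tune the prior odds of the phase finely. Let $C_j=\mathbb E_{\mu_+}[X_0X_j]$. By mixing, $C_j\to m^2$ as $|j|\to\infty$.

We claim that $C_j>m^2$. Condition on all spins off a shortest path from $0$ to $j$. The conditional means of $X_0$ and $X_j$ are increasing in those spins, so they have nonnegative covariance. Conditionally, the path is a Markov chain whose transition matrices have positive determinants. So the conditional covariance is positive, and the claim follows from the law of total covariance.

A single known $\pm1$ contributes $\pm2\operatorname{atanh}m$ to $D$. A known pair of equal values at displacement $j$ contributes
$$\pm\ln\frac{1+2m+C_j}{1-2m+C_j}=\pm(4\operatorname{atanh}m-\omega),$$
where $\omega>0$ and $\omega\to0$ as $|j|\to\infty$. One such pair and two single records of the opposite sign contribute $\pm\omega$. So, with the pools of single records and of these pairs, $D(v)$ takes every value in $\omega\mathbb Z$.

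Let $u'=u_*+\eta$, and fix $j$ so that $2G_m(u'/2)-2\omega>\varepsilon$. If the lemma fails, then along a subsequence we can select outputs with $|\operatorname{logit}\nu_n(S=1)|>u'$ for which both empirical distributions approach their phase laws. Pass to a subsequence on which these log-odds converge to $u\in[-\infty,\infty]$. By symmetry, assume $u\ge u'$.

Under $\Pi$, each empirical distribution equals its phase law. Hence $\ln(N_+(v)/N_-(v))=u+D(v)$. Lemma 1(b), with $W'$ the pool of single records, gives
$$G_m(y+u')-G_m(y)\le G_m(y+u)-G_m(y)\le\varepsilon\qquad\text{for all }y\in\omega\mathbb Z.$$
Take $y$ within $\omega$ of $-u'/2$. Since $G_m$ is $1$-Lipschitz, the left side is at least $2G_m(u'/2)-2\omega>\varepsilon$, a contradiction. ∎

### A.4 Proofs of Lemmas 3 and 4

Fix an adversary $(i,K,x_K)$ and let $\Delta=i+\Delta_R$. We work with the field on all of $\mathbb Z^d$, although mechanisms read only $V$. Consider the Ising measure on $\Delta$, conditioned on $x_{K\cap\Delta}$, with any boundary condition and any field satisfying $|g_j|\le h$.

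**Claim.** *Over all these boundary conditions and fields, the log-odds of $X_i=1$ lie in one interval of length at most $4\operatorname{atanh}m_R(h)$.*

By (F1), the extreme values $L^\pm$ occur for $\xi\equiv\pm1$ and $g\equiv\pm h$. An extra field at $i$ shifts both by the same amount. Choose it so that they become $\pm(L^+-L^-)/2$. The two means of $X_i$ are then $\pm\tanh((L^+-L^-)/4)$.

Apply (F4) on the graph $\Delta$. Its field $g$ consists of this extra field and infinite fields at the known records. Its field $h$ at a site is our constant $h$ plus $\beta$ times the number of neighbors outside $\Delta$. We obtain $\tanh((L^+-L^-)/4)\le m_R(h)$, which proves the claim.

**Proof of Lemma 3.** Choose $c\in(m,1)$ with $2G_c(u/2)<\varepsilon$, and then $R$ with $m_R(0)<c$. Let $q(\xi)$ be the prior probability of $X_i=1$ given $x_K$ and the spins $\xi$ outside $\Delta$. By the claim with $h=0$, there are $q^-<q^+$ with
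$$\operatorname{logit}q^+-\operatorname{logit}q^-=4\operatorname{atanh}c,\qquad q(\xi)=a(\xi)q^++(1-a(\xi))q^-,\quad 0<a(\xi)<1.$$

Fix an output $z$ and let $f(x)=\Pr[Z=z\mid x]$. Let $\tilde f$ be $f$ evaluated after setting the records in $\Delta$ to $+1$. Then $\tilde f$ depends only on $\xi$, and $\max\tilde f/\min\tilde f\le e^u$. Moreover $|\ln(f/\tilde f)|=O(1/n)$, uniformly in $x$, $z$ and $i$. So replacing $f$ by $\tilde f$ changes the posterior log-odds by $O(1/n)$.

With expectations under $\mu(\cdot\mid x_K)$, put $\pi=\mathbb Ea$ and $\tilde\pi=\mathbb E[\tilde fa]/\mathbb E\tilde f$. Then $|\operatorname{logit}\tilde\pi-\operatorname{logit}\pi|\le u$. The prior probability of $X_i=1$ is $\pi q^++(1-\pi)q^-$. The posterior for $\tilde f$ is the same expression with $\tilde\pi$. Direct substitution gives
$$\operatorname{logit}\big(\pi q^++(1-\pi)q^-\big)=L_0+G_c(\operatorname{logit}\pi+L_1),$$
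where $L_0=\frac12(\operatorname{logit}q^++\operatorname{logit}q^-)$ and $L_1=\frac12\ln\frac{q^+(1-q^+)}{q^-(1-q^-)}$.

By (1), the privacy loss is at most $2G_c(u/2)+O(1/n)$, uniformly over adversaries. This is below $\varepsilon$ for large $n$. ∎

**Proof of Lemma 4.** The likelihood of an output $z$ is proportional to $\exp(h\sum_{j\in V}z_jx_j)$. Given the spins outside $\Delta$, both the prior and the posterior are therefore Ising measures with fields bounded by $h$. So $\mu(X_i=1\mid x_K)$ and $\nu_z(X_i=1\mid x_K)$ are averages of probabilities whose log-odds lie in the interval of the claim. This proves privacy.

If $m=0$, guessing $Z_i$ for $X_i$ has advantage $\tanh h>0$. Now let $m>0$. The sign $\hat S$ of $\sum_jZ_j$ equals $S$ with probability tending to $1$. By (F3), choose $R'$ with $m_{R'}(-h)<0$.

Guess $-\hat S$ for $X_i$ if $i+\Delta_{R'}\subseteq V$ and $Z_j=-\hat S$ throughout this cube. Otherwise guess $\hat S$. Let $E$ be the event that $Z\equiv-1$ on $\Delta_{R'}$. By symmetry and translation invariance, the average correlation of the guess with $X_i$ tends to
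$$m-2\Pr[E\mid S=1]\;\mathbb E[X_0\mid E,S=1].$$
The probability is positive and does not depend on $n$. Conditioning on $E$ applies the field $-h$ on $\Delta_{R'}$. So by (F1), the expectation is at most $m_{R'}(-h)<0$. The limit therefore exceeds $m$. ∎

### A.5 Proof of Theorem 3

**Local magnetizations.** Let $\mathfrak m$ be the root magnetization of the limiting random tree with plus boundary condition, and let $\bar m=\mathbb E\mathfrak m$.

We use [3, Corollary 1.16(b)]. Under (N1), (N2) and $\tanh\beta>1/2$, it states that the Ising measure conditioned on $S=1$ converges locally to the plus measure on this tree. In particular, $\mathbb E|M|\to\bar m$.

On the tree, $\operatorname{atanh}\mathfrak m$ is the sum over the root's children of $\operatorname{atanh}(\mathfrak m'\tanh\beta)$, where $\mathfrak m'$ is the plus magnetization of the child's subtree. Each such subtree contains an infinite binary tree. Since $2\tanh\beta>1$, Griffiths' inequality bounds $\mathfrak m'$ below by a positive constant. So $\operatorname{atanh}\mathfrak m$ lies between two positive constant multiples of the root's degree. It follows that $0<\mathfrak m<1$ almost surely and $\operatorname{ess\,sup}\mathfrak m=1$.

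Let $m_i$ be the mean of $X_i$ when all spins at distance at least $R_n$ from $i$ are fixed to $+1$. By local convergence, we can let $R_n\to\infty$ slowly enough that two things hold. The empirical law of the $m_i$ converges to the law of $\mathfrak m$. And only $o(n^2)$ pairs of vertices are within distance $2R_n$.

**The prior has two phases.** Let $i,j$ be farther apart than $2R_n$. Condition on the spins at distance at least $R_n$ from both. Then $X_i$ and $X_j$ are independent, with means at most $m_i$ and $m_j$ in absolute value. Hence $\mathbb E[X_iX_j]\le m_im_j$.

On the other hand, $\mathbb EM^2\ge(\mathbb E|M|)^2\to\bar m^2$, and $\bar m_n=\frac1n\sum_im_i\to\bar m$. Together these give
$$\frac1{n^2}\sum_{i,j}\big|\mathbb E[X_iX_j]-m_im_j\big|\to0,\qquad\mathbb E|M-\bar m_nS|\to0.$$

For $U\subseteq V$, let $a=\sum_{i\in U}m_i/\sum_{i\in V}m_i$ and $\varphi_i=\mathbf 1\{i\in U\}-a$. Then $|\varphi_i|\le1$, $\sum_i\varphi_im_i=0$, and
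$$\frac1n\sum_{i\in U}(X_i-m_iS)=\frac1n\sum_i\varphi_iX_i+a(M-\bar m_nS).$$
The first term on the right has second moment at most $\frac1{n^2}\sum_{i,j}|\mathbb E[X_iX_j]-m_im_j|$. Hence
$$\zeta_n=\max_U\mathbb E\Big|\frac1n\sum_{i\in U}(X_i-m_iS)\Big|\to0.$$

**Pools.** Choose integers $J_n\to\infty$ with $J_n^2\zeta_n\to0$ and $J_n^2=o(n)$. Cut $[0,1]$ into $J_n$ equal intervals, and sort the records into bins by $m_i$. Call a bin *heavy* if it has at least $n/J_n^2$ records. The other bins hold at most $n/J_n$ records in total.

Any sequence of heavy bins whose intervals converge to some $b\in(0,1)$ is a two-phase pool. Its laws are $P_s(x)=(1+sbx)/2$, and its gap is $4\operatorname{atanh}b$.

For every $c<1$ there is $c'<1$ with $\Pr[c<\mathfrak m<c']>0$. So every subsequence has a further subsequence with such a pool $W'$ for which $b\ge c$.

**Part (a).** Suppose the average in (a) is at least $\eta>0$ along a subsequence. Each of its terms is at most $2$. Discard the bins that are not heavy, and those whose intervals lie close enough to $0$ or $1$, losing at most $\eta/2$. Some remaining bin has average at least $\eta/2$.

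Along a further subsequence these bins form a two-phase pool $W$, and there is a pool $W'$ with gap above $\varepsilon$. This contradicts Theorem 2.

**Part (b).** We claim that $\Pr[\,|\operatorname{logit}\nu_Z(S=1)|>\varepsilon+\eta\,]\to0$ for every $\eta>0$. Otherwise, pass to a subsequence on which this probability is bounded below. Take a pool $W'$ with $b$ so close to $1$ that $G_b(\varepsilon+\eta)>\varepsilon$.

Select outputs in this event for which the empirical distribution of $W'$ approaches its phase law. Along a further subsequence, their phase log-odds converge to some $u$ with $|u|\ge\varepsilon+\eta$. Lemma 1(b) with $J=0$ gives $|G_b(u)|\le\varepsilon$, a contradiction.

Part (a) and inequality (4), with $m_i$ in place of $m$, now bound the advantage by $\bar m\tanh(\varepsilon/2)+o(1)$. Randomized response on the majority bit is $\varepsilon$-BDP and has advantage at least $\tanh(\varepsilon/2)\,\mathbb E|M|$. ∎

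### A.6 Proof of Proposition 1

Let $\mathcal C_n$ be the channel. For each possible output letter $y$, put $h_y=\frac12\ln\frac{\mathcal C_n(y\mid1)}{\mathcal C_n(y\mid-1)}$, which is finite by BDP. We claim that $n\sup_y|h_y|$ is bounded.

If not, by symmetry there is a subsequence of letters $y$ with $nh_y\to+\infty$. The output $(y,\dots,y)$ has posterior $\nu\propto e^{nh_yM}\mu$.

Fix a small $\eta>0$. Let $\tau$ assign $-1$ to a fixed finite set $K$. By mixing, taking many well-separated sites makes $\mu_+(\tau)/\mu_-(\tau)$ as small as we wish. Also by mixing,
$$\operatorname{logit}\mu(X_i=1\mid\tau)\to G_m\big(\ln(\mu_+(\tau)/\mu_-(\tau))\big)\qquad\text{as }|i|\to\infty.$$
So we can choose $K$ such that $\operatorname{logit}\mu(X_i=1\mid\tau)\le-2\operatorname{atanh}m+\eta$ for all but boundedly many $i$.

However, $\mu(M\ge m-\eta\mid\tau)$ stays bounded below as $n\to\infty$. Therefore
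$$\nu(M<m-2\eta\mid\tau)\le\frac{e^{-\eta nh_y}}{\mu(M\ge m-\eta\mid\tau)}\to0.$$
For large $n$, some non-exceptional $i\notin K$ thus has $\mathbb E_\nu[X_i\mid\tau]\ge m-3\eta$. Its privacy loss is at least
$$2\operatorname{atanh}(m-3\eta)+2\operatorname{atanh}m-\eta.$$
This exceeds $\varepsilon$ when $\eta$ is small, which proves the claim.

The two output laws of $\mathcal C_n$ consequently have log-likelihood ratio $O(1/n)$, and so relative entropy $O(1/n^2)$. Comparing the law of $Z$ given $X$ with its law on the all-plus database gives $I(X;Z)=O(1/n)$. Each $X_i$ is uniform, so Pinsker's inequality shows that the advantage tends to $0$. ∎

## References

[1] J. Bai, G. He, X. Gu, D. Kifer, and K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.

[2] V. Bapst and A. Coja-Oghlan. Harnessing the Bethe free energy. *Random Structures & Algorithms*, 49, 2016.

[3] A. Basak and A. Dembo. Ferromagnetic Ising measures on large locally tree-like graphs. *Annals of Probability*, 45, 2017. arXiv:1205.4749.

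[4] G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the AMS*, 85, 1957.

[5] D. Chakrabarti, J. Gao, A. Saraf, G. Schoenebeck, and F.-Y. Yu. Optimal local Bayesian differential privacy over Markov chains. arXiv:2206.11402, 2022.

[6] J. Ding, J. Song, and R. Sun. A new correlation inequality for Ising models with external fields. *Probability Theory and Related Fields*, 186, 2023. arXiv:2107.09243.

[7] C. Dwork and M. Naor. On the difficulties of disclosure prevention in statistical databases or the case for differential privacy. *Journal of Privacy and Confidentiality*, 2, 2010.

[8] S. Friedli and Y. Velenik. *Statistical Mechanics of Lattice Systems*. Cambridge University Press, 2017.

[9] A. Ghosh and R. Kleinberg. Inferential privacy guarantees for differentially private mechanisms. In *ITCS*, 2017. arXiv:1603.01508.

[10] C. Gkantsidis, M. Mihail, and A. Saberi. Conductance and congestion in power law graphs. In *SIGMETRICS*, 2003.

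[11] D. Kifer and A. Machanavajjhala. No free lunch in data privacy. In *SIGMOD*, 2011.

[12] D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM Transactions on Database Systems*, 39, 2014.

[13] M. Lange, P. Guerra-Balboa, J. Parra-Arnau, and T. Strufe. Balancing privacy and utility in correlated data: A study of Bayesian differential privacy. *PVLDB*, 18, 2025.

[14] Y. Li, X. Ren, S. Yang, and X. Yang. Impact of prior knowledge and data correlation on privacy leakage: A unified analysis. arXiv:1906.02606, 2019.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] S. Song, Y. Wang, and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. In *SIGMOD*, 2017.

[17] S. Wang, S. Zheng, Z. Lin, G. Fanti, and Z. S. Wu. Inferentially-private private information. arXiv:2410.17095, 2024.

[18] B. Yang, I. Sato, and H. Nakagawa. Bayesian differential privacy on correlated data. In *SIGMOD*, 2015.

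[19] C. N. Yang. The spontaneous magnetization of a two-dimensional Ising model. *Physical Review*, 85, 1952.

[20] F. Ye, Z. Liu, P. Parag, and S. El Rouayheb. Perfect privacy and strong stationary times for Markovian sources. arXiv:2601.16857, 2026.

[21] J. Zhao, J. Zhang, and H. V. Poor. Dependent differential privacy for correlated data. In *IEEE GLOBECOM Workshops*, 2017.
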